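# The optimal coverage error of confidence intervals for a heavy-tailed mean, with and without Gaussian differential privacy

Claude

*Autonomous unpublished manuscript*

We determine how closely a confidence interval for a mean can hold its nominal level, uniformly over distributions with a bounded standardized $q$-th moment, $q>2$, and with mean and variance in fixed ranges. Randomized procedures are allowed. If the expected length may exceed the normal-theory length by a small fixed factor, the minimax coverage error has exact order $n^{-(q-2)}$ for two-sided intervals and $\nu_n=n^{-(q-2)/2}$ for one-sided bounds. Thus three moments give two-sided error $n^{-1}$ and four give $n^{-2}$, with no smoothness condition. Longer intervals improve the two-sided exponent in steps, whose locations we characterize. Under $\epsilon$-Gaussian differential privacy, with $n^{-\kappa}\le\epsilon\le1$ for a fixed $\kappa<(q-2)/(2q-2)$, the one-sided order becomes $\beta_n=\nu_n\epsilon^{1-q}$ and the two-sided order becomes $\beta_n(\nu_n+\beta_n^q)$. The rates are attained by a noisy Huber estimator with randomly calibrated critical values.

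Keywords: Confidence interval; coverage error; differential privacy; Edgeworth expansion; heavy-tailed distribution; minimax rate

## 1. Introduction

Let $x_1,\dots,x_n$ be independent copies of a real random variable with mean $\mu$ and variance $\sigma^2$, of which only $q>2$ moments are under control. A confidence interval for $\mu$ is judged by its length and by its coverage error, the distance between its true and nominal coverage probabilities. To first order, the best length is that of the normal-theory interval. We ask how small the coverage error can be at about that length.

Student's interval has error $O(n^{-1/2})$ under three moments [4]. Edgeworth corrections and bootstrap calibration reduce the error [5,15], and the symmetric bootstrap-$t$ [14] and Bartlett-corrected empirical likelihood [12] reach $n^{-2}$. These refinements rest on Edgeworth expansions. They require smoothness, and an expansion with remainder $n^{-(q-2)/2}$ uses at least $q$ moments. Hall and Jing [16] took a minimax view. Their bounds, of order $n^{-1/2}$ under three moments and $n^{-1}$ under four, are attained by the normal approximation and, for smooth distributions, by an empirical Edgeworth correction. All of this points to $n^{-(q-2)/2}$ as the limit of accuracy.

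The question returns in the work of Yu, Ren and Zhou [30] on inference with the Huber mean estimator. They observe that the robustification parameter that is best for concentration is not best for normal approximation. They also construct intervals under Gaussian differential privacy (GDP), with a much slower guarantee: $n^{-1/4}$, up to logarithms, under four moments and fixed dimension and privacy level. This leaves open how much accuracy is lost to heavy tails, how much to privacy, and how much to the choice of method.

We answer these questions for a scalar mean, and hence for any prespecified projection of a mean vector. There are three main results, for the moment class (1) and for possibly randomized procedures.

(a) *The minimax coverage error.* For two-sided intervals slightly longer than the normal-theory interval, the exact order is $n^{-(q-2)}$, the square of the familiar rate. For one-sided bounds it is $n^{-(q-2)/2}$.

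(b) *The trade-off between length and accuracy.* Every polynomial rate is attainable by two-sided intervals of expected length $O(n^{-1/2})$. The best exponent is a step function of the constant in the length, and the steps solve Gaussian variational problems.

(c) *The cost of privacy.* We find the orders in (a) under $\epsilon$-GDP when $\epsilon\ge n^{-\kappa}$ with $\kappa<(q-2)/(2q-2)$. A fixed privacy level costs nothing in rate. As $\epsilon$ decreases, the two-sided rate has a phase transition at $\epsilon=n^{-(q-2)/(2q)}$.

The non-private one-sided result extends the rates of [16]. To our knowledge the other results are new. We also give an upper bound for a single private release that serves every projection of a mean vector.

**Other related literature.** Minimax coverage error in local polynomial regression is studied in [8]. A different goal is to guarantee coverage of at least $1-\alpha$ with short intervals; see [9,26] and, recently, [17,25]. That goal permits overcoverage, which counts as error here. Private intervals and tests in parametric models are treated in [1,11,20], and private estimation rates under moment conditions in [19,23]. The unavoidable bias of private means is the subject of [18].

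Several of our tools have precedents. The lower bounds use rare distant observations, as in Bahadur and Savage [2]. Randomizing to obtain exact coverage goes back at least to [28], and the link between expected length and testing to [24]. Our expansion is close in spirit to Bergström's [6]. We estimate its terms on independent subsamples, as in [22], and control sensitivity by a Lipschitz extension, as in [7,10,21].

Section 2 states the non-private results. Section 3 gives the private results and the construction. The Appendix contains the remaining proofs.

NOTATION. $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and upper quantiles $z_\alpha$. The Hermite polynomials are $H_j=(-1)^j\varphi^{(j)}/\varphi$. The length of an interval is $|I|$. Huber's score is $\psi_\tau(x)=x\min(1,\tau/\|x\|_2)$, for scalars or vectors. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on quantities declared fixed, but never on $n$, $\epsilon$, the dimension or the distribution. All bounds hold for $n$ above a threshold with the same dependence.

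## 2. Coverage error under heavy-tailed distributions

### 2.1. The minimax problem

Fix $\alpha\in(0,1)$, $q>2$, $K>\mathbb E|Z|^q$ and $R\ge2$, and let
$$\mathcal P=\big\{P:\ |\mu|\le R,\quad R^{-1}\le\sigma\le R,\quad \mathbb E|x-\mu|^q\le K\sigma^q\big\}.\tag{1}$$
This class includes lattice distributions. A procedure maps the sample, possibly at random, to a bounded closed interval $\mathcal C$ or, in the one-sided case, to $\mathcal C=(-\infty,U]$. Put
$$\operatorname{err}(\mathcal C)=\sup_{P\in\mathcal P}\big|\mathbb P(\mu\in\mathcal C)-(1-\alpha)\big|,$$
$$\operatorname{len}(\mathcal C)=\sup_{P\in\mathcal P}\frac{\sqrt n\,\mathbb E|\mathcal C|}{\sigma},\qquad \operatorname{len}^+(\mathcal C)=\sup_{P\in\mathcal P}\frac{\sqrt n\,\mathbb E(U-\mu)_+}{\sigma}.$$
Let $\mathcal E_n(L)$ be the infimum of $\operatorname{err}$ over two-sided procedures with $\operatorname{len}\le L$. Define $\mathcal E_n^+(L)$ likewise for one-sided procedures with $\operatorname{len}^+\le L$. The normal-theory values of $L$ are $2z_{\alpha/2}$ and $\ell^+=\mathbb E(Z+z_\alpha)_+$.

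For an interval $I$, let $\gamma_I(t)=\mathbb P(Z+t\in I)$, so that $\gamma_I^{(j)}(0)=\int_IH_j\varphi$. For $m\ge1$ write
$$v_m(I)=\big(\gamma_I(0),\gamma_I'(0),\dots,\gamma_I^{(m-1)}(0)\big),\qquad v_*=(1-\alpha,0,\dots,0)\in\mathbb R^m,$$
and define
$$\ell_m=\inf\big\{\mathbb E|I|:\ I\text{ a random bounded closed interval with }\mathbb Ev_m(I)=v_*\big\}.$$
Thus $\ell_m$ is the least expected length at which a bias $t$ changes Gaussian coverage by only $O(t^m)$.

A *menu of order $m$* is a finite list of closed intervals or half-lines $I_1,\dots,I_k$, with positive weights $p_l$ summing to one, such that $\sum_lp_lv_m(I_l)=v_*$ and the vectors $(1,v_m(I_l))$ span $\mathbb R^{m+1}$.

**Proposition 2.1.** *Write $z=z_{\alpha/2}$.*

*(i) Each $\ell_m$ is finite, $\ell_{2j-1}=\ell_{2j}$, and $\ell_m\uparrow\infty$. Moreover,*
$$\ell_1=\ell_2=2z,\qquad \ell_3\ge2z+2(1-e^{-z^2/2})/z.$$
*(ii) Every random bounded closed interval satisfies $\mathbb E|I|\ge\ell_m-C\|\mathbb Ev_m(I)-v_*\|_\infty$, with $C=C(m,\alpha)$.*

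*(iii) For each $L>\ell_m$ there is a menu of order $m$, consisting of bounded intervals, with $\sum_lp_l|I_l|<L$.*

### 2.2. Minimax rates

**Theorem 2.1.** *For the class (1) and fixed $L$, the following hold.*

*(i) If $L>\ell^+$, then $\mathcal E_n^+(L)\asymp n^{-(q-2)/2}$.*

*(ii) If $2z_{\alpha/2}<L<\ell_3$, then $\mathcal E_n(L)\asymp n^{-(q-2)}$.*

*(iii) More generally, if $\ell_m<L<\ell_{m+1}$, then $\mathcal E_n(L)\asymp n^{-m(q-2)/2}$.*

Part (iii) covers every $L>2z_{\alpha/2}$ except the thresholds $\ell_m$ themselves. At the 95% level, $\ell_2\approx3.92$ and $\ell_3\ge4.79$. An arbitrarily small increase in length therefore buys the rate $n^{-(q-2)}$, while a better rate requires an increase of at least 22%. For one-sided bounds, no constant increase improves the rate.

**Remark 1.** Student's interval has error $\gtrsim n^{-(q-2)/2}$ whenever $z_{\alpha/2}>1$; see the end of Section A.4. Robustification can thus improve the order of coverage accuracy, as well as the deviation bounds for which it is usually introduced.

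**Remark 2.** The source of the square is as follows. Clipping at a small multiple of $\sqrt n$ creates a standardized bias of order $n^{-(q-2)/2}$, and a balanced two-sided interval responds to bias only to second order. The difficulty is to remove every other error. At this clipping level, all moments of order $q$ and above can contribute terms of order $n^{-(q-2)/2}$, so a fixed number of Edgeworth terms does not suffice. We retain about $\log n$ moments and truncate the expansion by its *degree* in those moments. A polynomial of bounded degree can then be estimated almost without bias.

## 3. Differentially private confidence intervals

### 3.1. Background on Gaussian differential privacy

Two datasets are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $\epsilon$-GDP [13] if
$$\Phi^{-1}\{\mathbb E\phi(\mathcal M(X'))\}\le\Phi^{-1}\{\mathbb E\phi(\mathcal M(X))\}+\epsilon$$
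for all neighbors $X,X'$ and all tests $0\le\phi\le1$. The value $\epsilon=\infty$ imposes no constraint. Put $\bar\epsilon=\min(\epsilon,1)$. The definition implies that the probability of any event changes by at most $2\Phi(\epsilon/2)-1\le\bar\epsilon$ between neighbors.

We use three facts from [13]. Adding independent $\mathcal N(0,s^2/\epsilon^2)$ noise to each coordinate of a statistic with Euclidean sensitivity $s$ is $\epsilon$-GDP. Post-processing preserves GDP. Under adaptive composition the squared parameters add. Applied to one pair of neighbors at a time, the last fact shows that successive $\epsilon$-GDP steps reading disjoint parts of the sample are jointly $\epsilon$-GDP.

A mechanism whose output probabilities change by factors of at most $e^{\epsilon/3}$ is also $\epsilon$-GDP. Indeed, the logit of $\mathbb E\phi$ then changes by at most $2\epsilon/3$, and the derivative of $\Phi^{-1}\circ\operatorname{logit}^{-1}$ is at most $\sup\Phi(1-\Phi)/\varphi\le\sqrt{\pi/2}<3/2$.

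### 3.2. The cost of privacy

Define
$$\nu_n=n^{-(q-2)/2},\qquad \beta_n=\nu_n\bar\epsilon^{\,1-q}.$$
From now on, assume that
$$\epsilon\ge n^{-\kappa}\quad\text{for a fixed }\ 0<\kappa<\frac{q-2}{2q-2}.\tag{2}$$
This says that the privacy term $(n\epsilon)^{-(1-1/q)}$ in the estimation error [19,30] is polynomially smaller than $n^{-1/2}$. Let $\mathcal E_n(L,\epsilon)$ and $\mathcal E_n^+(L,\epsilon)$ be the minimax errors over $\epsilon$-GDP procedures.

**Theorem 3.1.** *For the class (1), under (2) and for fixed $L$, the following hold.*

*(i) If $L>\ell^+$, then $\mathcal E_n^+(L,\epsilon)\asymp\beta_n$.*

*(ii) If $2z_{\alpha/2}<L<\ell_3$, then $\mathcal E_n(L,\epsilon)\asymp\beta_n(\nu_n+\beta_n^q)$.*

*(iii) If $\ell_m<L<\ell_{m+1}$, then*
$$\beta_n\nu_n^{m-1}\lesssim\mathcal E_n(L,\epsilon)\lesssim\beta_n(\nu_n+\beta_n^q)^{m-1}.$$

Theorem 2.1 is the case $\epsilon=\infty$. The bounds in (iii) match when $\epsilon\ge n^{-(q-2)/(2q)}$. For smaller $\epsilon$ and $m\ge4$, we do not determine the exact order.

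**Remark 3.** In dimension one and for $q\ge4$, Corollary 3.3 of [30] bounds the coverage error by $\beta_n^{1/q}$, up to logarithms. With $q=4$ and $\epsilon=n^{-\kappa}$, the orders are as follows.

| | $\kappa\le1/4$ | $1/4\le\kappa<1/3$ |
|---|---|---|
| Bound of [30] | $n^{-(1-3\kappa)/4}$ | $n^{-(1-3\kappa)/4}$ |
| Optimal, one-sided | $n^{-(1-3\kappa)}$ | $n^{-(1-3\kappa)}$ |
| Optimal, two-sided, $\ell_2<L<\ell_3$ | $n^{-(2-3\kappa)}$ | $n^{-5(1-3\kappa)}$ |

### 3.3. Construction of optimal intervals

Fix a menu of order $m$ and a small $h\in(0,1/2)$. For one-sided bounds we use the two half-lines $[-z_\alpha\pm\delta,\infty)$, which form a menu of order one. For part (ii) one can use
$$[-z-\delta,z],\qquad[-z,z+\delta],\qquad[-z+\delta,z-\delta],$$
with $z=z_{\alpha/2}$ and small $\delta>0$. The first two overcover and have opposite nonzero slopes, and the third undercovers, so suitable weights make this a menu of order two. In both cases the calibration moves the usual critical values by at most $\delta$.

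Set $A=m(q-2)/2$ and $c_1=(1-2\kappa)/8$, and fix
$$0<c_0<\min\big\{c_1,\ c_1(q-2),\ (q-2)/2-\kappa(q-1)\big\}.$$
Split the sample into a main block of size $N=\lfloor(1-h)n\rfloor$, one pilot block and $2J$ calibration blocks. All but the main block have size $n_0=\lfloor hn/(2J+1)\rfloor$. The integer $J$ is specified after (6). Small constants $\rho$ and then $c_\tau\le h/2$ are chosen last.

**Step 1: pilot estimates.** Let $T=n^{c_1}$. Let $\widehat c$ and $\widehat M$ be the pilot means of $\psi_T(x_i)$ and $\psi_T(x_i)^2$, each perturbed by independent Gaussian noise with standard deviation $3T^2/(n_0\bar\epsilon)$. Let $\widehat s^{\,2}$ be the projection of $\widehat M-\widehat c^{\,2}$ onto $[R^{-2},R^2]$.

**Step 2: one noisy Huber gradient step.** With $\tau=c_\tau\bar\epsilon\sqrt N$, put $y_i=(x_i-\widehat c)/\widehat s$ and $w_i=\psi_\tau(y_i)$, and compute
$$\widehat\mu=\widehat c+\widehat s\Big(\frac1N\sum_{i\in\text{main}}w_i+\frac{hZ}{\sqrt N}\Big),\qquad \mathrm{se}=\widehat s\sqrt{\frac{1+h^2}{N}}.$$
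Conditionally on Step 1, $(\widehat\mu-\mu)/\mathrm{se}=S+b$, where
$$S=\frac{N^{-1/2}\sum_{i\in\text{main}}(w_i-\mathbb Ew)+hZ}{\sqrt{1+h^2}},\qquad b=\sqrt{\frac N{1+h^2}}\;\mathbb E(w-y).\tag{3}$$
The interval $\widehat\mu-\mathrm{se}\cdot I$ therefore has conditional coverage $f_I(b)$, where $f_I(t)=\mathbb P(S+t\in I)$. Because of the Gaussian term in $S$, each derivative of $f_I$ is bounded by a constant.

To describe $f_I$, let $D=\lceil\log n\rceil$ and
$$g(w)=\big(w,\ w^2-1,\ w^3N^{-1/2},\ \dots,\ w^DN^{1-D/2}\big),\qquad \zeta=\mathbb Eg(w).$$
Call a polynomial $\sum_rB_r(\zeta,\dots,\zeta)$ *bounded* if its degree, and the norms of its symmetric multilinear forms $B_r$ with respect to $\|\cdot\|_\infty$, are bounded independently of $n$. Sums and products of bounded polynomials are bounded.

**Lemma 3.2.** *Fix an interval or half-line $I$ and an integer $j\ge0$. There is a bounded polynomial $Q_{I,j}$, with $Q_{I,j}(0)\to\gamma_I^{(j)}(0)$, such that*
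$$f_I^{(j)}(0)=Q_{I,j}(\zeta)+O(n^{-A})$$
*uniformly over all laws of $w$ with $|w|\le\sqrt N$ and $\|\zeta\|_\infty\le n^{-c_0}$. The polynomial does not depend on the law of $w$.*

**Step 3: ideal weights.** Put $J_0=\max(m,\lceil A/c_0\rceil)$. Let $\Gamma(\zeta,b)$ be the $(m+1)\times k$ matrix whose $l$-th column is
$$\Big(1,\ \ Q_{I_l,0}(\zeta)+\sum_{j=m}^{J_0}\frac{b^j}{j!}Q_{I_l,j}(\zeta),\ \ Q_{I_l,1}(\zeta),\dots,Q_{I_l,m-1}(\zeta)\Big).$$
Write $\Gamma_0=\Gamma(0,0)$ and $\Delta=\Gamma-\Gamma_0$. By the definition of a menu, $\Gamma_0$ converges to a matrix of full row rank, and $\Gamma_0p\to(1,v_*)$. Its Moore–Penrose inverse $\Gamma_0^+$ is thus a bounded right inverse, and $p^0=p+\Gamma_0^+\{(1,v_*)-\Gamma_0p\}$ tends to $p$. Define
$$\pi(\zeta,b)=\sum_{r=0}^{J_0}(-\Gamma_0^+\Delta)^rp^0.\tag{4}$$
Telescoping gives
$$\Gamma(\zeta,b)\,\pi(\zeta,b)=(1,v_*)+\Delta(-\Gamma_0^+\Delta)^{J_0}p^0.\tag{5}$$
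The first row of $\Delta$ vanishes, so the entries of $\pi$ sum to one identically. The powers $b,\dots,b^{m-1}$ do not occur in (4). Hence
$$\pi(\zeta,b)=\pi^{(0)}(\zeta)+\sum_{j=m}^Jb^j\pi^{(j)}(\zeta),\tag{6}$$
where $J$ is a fixed bound on the total degree of $\pi$ and the $\pi^{(j)}$ are bounded polynomials. None of them depends on $n_0$, $\rho$ or $c_\tau$.

**Step 4: estimating the weights.** For $r\le J$, let $\widehat\zeta_r$ be the mean of $g(w_i)$ over the $r$-th calibration block, clipped coordinatewise to $[-\rho,\rho]$. Obtain $\widehat\pi^{(j)}$ from $\pi^{(j)}$ by replacing each $B_r(\zeta,\dots,\zeta)$ with $B_r(\widehat\zeta_1,\dots,\widehat\zeta_r)$.

The other calibration blocks, $\mathcal B_1,\dots,\mathcal B_J$, estimate the powers of $b$. Let $\xi_i=\sqrt{N/(1+h^2)}\,(w_i-y_i)/n_0$, with positive and negative parts $\xi_i^+,\xi_i^-\ge0$. For signs $s\in\{+,-\}^j$ and $\mathcal S\subseteq\mathcal B=\mathcal B_1\cup\dots\cup\mathcal B_j$, put
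$$F_s(\mathcal S)=\prod_{r=1}^j\ \sum_{i\in\mathcal S\cap\mathcal B_r}\xi_i^{s_r},\qquad \widetilde F_s=\min\Big[\rho,\ \min_{\mathcal S}\big\{F_s(\mathcal S)+\rho\bar\epsilon\,\#(\mathcal B\setminus\mathcal S)\big\}\Big].\tag{7}$$
With $\operatorname{sgn}(s)$ the product of the signs, define
$$\widehat b_j=\sum_s\operatorname{sgn}(s)\widetilde F_s,\qquad \widehat\pi=\widehat\pi^{(0)}+\sum_{j=m}^J\widehat b_j\,\widehat\pi^{(j)}.$$
Finally, draw an index $l$ with probabilities $\widehat\pi$, and report
$$\mathcal C=\widehat\mu-\mathrm{se}\cdot I_l.\tag{8}$$

**Proposition 3.1.** *If $\rho$ and then $c_\tau$ are small enough, then for every dataset $\widehat\pi$ is a probability vector with $|\widehat\pi_l-p_l|\le hp_l$, and (8) is $\epsilon$-GDP.*

*Proof.* The entries of $\widehat\pi$ sum to one, because a symmetric multilinear form that vanishes on the diagonal is zero. Since $\|\widehat\zeta_r\|_\infty\le\rho$ and $|\widehat b_j|\le2^J\rho$, we have $\|\widehat\pi-p^0\|_\infty\le C\rho$, with $C$ independent of $\rho\le1$ and $c_\tau$. This proves the first claim.

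Steps 1 and 2 are Gaussian mechanisms applied to averages with sensitivities at most $3T^2/n_0$ and $2\tau/N\le h\bar\epsilon/\sqrt N$.

In Step 4, changing one record moves $\widehat\zeta_r$ by at most $2\tau^2/n_0$ in sup norm. This is at most $\rho\bar\epsilon$ for small $c_\tau$. It also moves $\widetilde F_s$ by at most $\rho\bar\epsilon$: deleting the changed record from a minimizing $\mathcal S$ does not increase $F_s$, and gives a candidate with the same value for both datasets. Hence each $\widehat\pi_l$ changes by at most $C\rho\bar\epsilon$. As $\widehat\pi_l\ge p_l/2$, it changes by a factor of at most $e^{\bar\epsilon/3}$ when $\rho$ is small. The three steps read disjoint data, so Section 3.1 applies. □

**Theorem 3.3.** *Assume (2), and let $\rho$ and then $c_\tau$ be small enough. The procedure (8) satisfies*
$$\operatorname{err}(\mathcal C)\lesssim\beta_n(\nu_n+\beta_n^q)^{m-1}.$$
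*Let $\omega_h=(1+h)\sqrt{(1+h^2)/(1-h)}$. For a menu of bounded intervals, $\operatorname{len}(\mathcal C)\le\omega_h\sum_lp_l|I_l|+o(1)$. For a menu of half-lines $[-a_l,\infty)$, $\operatorname{len}^+(\mathcal C)\le\omega_h\sum_lp_l\mathbb E(Z+a_l)_++o(1)$.*

**Remark 4.** The order $\bar\epsilon\sqrt n$ of the robustification parameter does not involve $q$, and the procedure does not use $K$. Choosing $\kappa$ and $c_0$ for $q_0$, and $A$ for $q_1$, gives one procedure that attains these bounds for all $q\in[q_0,q_1]\subset(2,\infty)$. The construction is designed to establish rates. We have not optimized its constants or studied its small-sample behavior.

### 3.4. One release for all projections

In [30], one private release yields an interval for any fixed projection of a mean vector. The calibration extends to that setting.

**Theorem 3.4.** *Let $\boldsymbol x\in\mathbb R^d$ be such that the law of $\langle\boldsymbol u,\boldsymbol x\rangle$ lies in $\mathcal P$ for every unit vector $\boldsymbol u$. Assume $\bar\epsilon/\sqrt d\ge n^{-\kappa}$, with $\kappa$ as in (2), and fix $m$ and $L>\ell_m$. There is a single $\epsilon$-GDP release from which, for each deterministic unit vector $\boldsymbol u$, randomized post-processing gives an interval for $\langle\boldsymbol u,\boldsymbol\mu\rangle$ with expected length at most $L\{\operatorname{var}\langle\boldsymbol u,\boldsymbol x\rangle/n\}^{1/2}$ and coverage error*
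$$\lesssim\big\{\beta_n(d\log n)^{(q-1)/2}\big\}^m.$$

For $q=4$, fixed $\epsilon$ and $m=2$, the error is $O\{(d\log n)^3/n^2\}$. On this class, the bound in [30] is $d^{7/8}n^{-1/4}$ up to logarithms. Our release has $d^{O(\log n)}$ entries, and we do not claim that the dependence on $d$ is optimal.

## Appendix: Proofs of main results

### A.1. Proof of Proposition 2.1

We first show that $v_*$ is interior to the convex hull of the vectors $v_m(I)$, with $I$ bounded. Otherwise, separation gives a nonzero polynomial $H=\sum_{j<m}\lambda_jH_j$ such that $\int_IH\varphi\le(1-\alpha)\lambda_0$ for all such $I$. Taking $I$ to be a point, and then letting $I\uparrow\mathbb R$, gives $\lambda_0=0$. It follows that $H\le0$ and $\int H\varphi=0$, a contradiction.

Consequently there is a finite family $\mathcal I$ of bounded intervals whose vectors $v_m(I)$ have a convex hull containing a sup-norm ball of some radius $r>0$ around $v_*$. In particular, $\ell_m<\infty$.

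For (ii), let $a=\mathbb Ev_m(I)-v_*$ and $\delta=\|a\|_\infty>0$. With probability $\delta/(\delta+r)$, replace $I$ by a draw from a law on $\mathcal I$ with mean vector $v_*-ra/\delta$. The mixture has mean vector $v_*$, so $\ell_m\le\mathbb E|I|+(\delta/r)\max_{I'\in\mathcal I}|I'|$.

For (iii), take a feasible $I$ with $\mathbb E|I|<L$. The mean of the integrable vector $(v_m(I),|I|)$ lies in the convex hull of its range, so we may take $I$ to have finitely many values. Mix in, with small weight, a law with full support on $\mathcal I$ and mean vector $v_*$. Such a law exists because $v_*$ is an interior point, and it supplies the spanning condition.

For (i), reflecting $I$ with probability $1/2$ removes all odd Hermite coefficients, so $\ell_{2j-1}=\ell_{2j}$. Next let $I$ have mean coverage $1-\alpha$, and put
$$\chi(x)=\mathbb P(x\in I)-\mathbb 1(|x|\le z),\qquad y=(x^2-z^2)/2.$$
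Then $\chi y\ge0$ and $\int\chi e^{-y}dx=0$. Therefore
$$\mathbb E|I|-2z=\int\chi\,(1-e^{-y})\,dx\ge0,$$
which gives $\ell_1=2z$. Suppose also that $\mathbb E\gamma_I''(0)=0$. Since $\int_{-z}^zH_2\varphi=-2z\varphi(z)$, and $y/(e^y-1)$ is decreasing,
$$2z=\int\chi\,2ye^{-y}dx\le\frac{z^2}{1-e^{-z^2/2}}\int\chi\,(1-e^{-y})\,dx.$$
This is the bound on $\ell_3$.

Finally, suppose that $\ell_m<L$ for all $m$, and choose feasible $I_m$ with $\mathbb E|I_m|\le L$. The functions $\mathbb P(x\in I_m)$ are bounded, and their Hermite coefficients converge to those of the constant $1-\alpha$. They thus converge to it weakly in $L^2(\varphi)$. Testing against $\mathbb 1_{[-t,t]}/\varphi$ gives $2t(1-\alpha)\le L$ for every $t$, which is impossible. □

### A.2. Proof of Lemma 3.2

Let $\chi$ be the characteristic function of $N^{-1/2}\sum_i(w_i-\mathbb Ew)$. Fourier inversion for the difference of two distribution functions, differentiated $j$ times, gives
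$$f_I^{(j)}(0)=\gamma_I^{(j)}(0)+\int k_{I,j}(t)\,\{\chi(t)-e^{-t^2/2}\}\,e^{-h^2t^2/2}\,dt.\tag{9}$$
Here $k_{I,j}$ does not depend on the law of $w$, and $|k_{I,j}(t)|\lesssim|t|^{j-1}$. The region $|t|>t_n=(\log n)^{2/3}$ contributes $O(n^{-A})$.

For $|t|\le t_n$ and complex $a,u$, define
$$\Psi_t(a,u)=\Big[e^{-ia/\sqrt N}\Big(1+\frac{ia}{\sqrt N}+\frac{u-t^2/2}{N}\Big)\Big]^N.$$
When $|a|,|u|\le1$, the bracket equals $1-t^2/(2N)+O(1/N)$, so $|\Psi_t|\le C$. By Cauchy's estimates, $\Psi_t=\sum_{r,s}c_{rs}(t)a^ru^s$ with $|c_{rs}(t)|\le C$, and $\Psi_t$ has a bounded Lipschitz constant on $|a|,|u|\le1/2$.

Expanding $\mathbb Ee^{itw/\sqrt N}$ shows that $\chi(t)=\Psi_t(a_t,u_t+\eta_t)$, where
$$a_t=t\zeta_1,\qquad u_t=\sum_{r=2}^D\frac{(it)^r}{r!}\zeta_r,\qquad \eta_t=\sum_{r>D}\frac{(it)^r}{r!}N^{1-r/2}\mathbb Ew^r.$$
Both $a_t$ and $u_t$ are linear in $\zeta$, and
$$|a_t|+|u_t|\le(e^{|t|}-1)\|\zeta\|_\infty\le1/4,$$
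because $e^{t_n}=n^{o(1)}$. Since $N^{1-r/2}\mathbb E|w|^r\le\mathbb Ew^2\le2$, we also have
$$|\eta_t|\le2|t|e^{|t|}(e|t|/D)^D\le|t|n^{-A}.$$
With $r_0=\lceil A/c_0\rceil$, it follows that
$$\Big|\chi(t)-\sum_{r+s\le r_0}c_{rs}(t)a_t^ru_t^s\Big|\lesssim n^{-A}\big\{|t|+(e^{|t|}-1)^{r_0+1}\big\}.$$

Define $Q_{I,j}$ by substituting this Taylor polynomial for $\chi$ in (9), integrating over $|t|\le t_n$, and taking the real part. For every $r\ge1$,
$$\int|t|^{j-1}(e^{|t|}-1)^re^{-h^2t^2/2}dt<\infty.$$
This shows both that the error is $O(n^{-A})$ and that the multilinear forms of $Q_{I,j}$ are bounded. Finally, $c_{00}(t)=(1-t^2/(2N))^N=e^{-t^2/2}+O(t^4/N)$, so $Q_{I,j}(0)=\gamma_I^{(j)}(0)+O(1/n)$. □

### A.3. Proof of Theorem 3.3

We analyze the pilot in dimension $d$, since Theorem 3.4 needs it too. In Step 1, take $T=\sqrt d\,n^{c_1}$, let $\widehat M$ be the noisy mean of $\psi_T(\boldsymbol x)\psi_T(\boldsymbol x)^{\mathrm T}$, and add the stated noise to every entry. The sensitivity is still at most $3T^2/n_0$. Let $\widehat s_{\boldsymbol u}^{\,2}$ be the projection of $\boldsymbol u^{\mathrm T}\widehat M\boldsymbol u-\langle\boldsymbol u,\widehat c\rangle^2$ onto $[R^{-2},R^2]$.

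**Lemma A.1.** *Suppose that all unit projections of $\boldsymbol x$ have laws in $\mathcal P$, and that $d\le\bar\epsilon^2n^{2\kappa}$. For each unit vector $\boldsymbol u$, with probability $1-O(e^{-n^{c_1}})$,*
$$|\langle\boldsymbol u,\widehat c-\boldsymbol\mu\rangle|+|\widehat s_{\boldsymbol u}^{\,2}-\operatorname{var}\langle\boldsymbol u,\boldsymbol x\rangle|\lesssim n^{-c_1\min(1,q-2)}.$$

*Proof.* Minkowski's inequality gives $\mathbb E\|\boldsymbol x\|_2^q\lesssim d^{q/2}$. By the inequalities of Hölder and Markov, clipping changes the $j$-th moment of $\langle\boldsymbol u,\boldsymbol x\rangle$ by $O(n^{-c_1(q-j)})$ for $j=1,2$. The projected summands are bounded by $T^2$ and have second moments $O(T^2)$. Also, $T^2/(n\bar\epsilon)\le n^{-6c_1}$. Bernstein's inequality and the Gaussian tail bound show that the sampling errors and the noise are at most $n^{-c_1}$, except with probability $O(e^{-cn^{4c_1}})$. □

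Return to $d=1$, and condition on pilot values for which this bound holds. Then $\mathbb E|y|^q\lesssim1$.

*The parameters are small.* For $j=1,2$, we have $\mathbb E|w^j-y^j|\lesssim\tau^{j-q}$. Since $|w|\le\min(|y|,\sqrt N)$,
$$N^{-1/2}\mathbb E|w|^3\lesssim n^{-1/2}+\nu_n,\qquad n^{-1}\mathbb Ew^4\lesssim n^{-1}+\nu_n.\tag{10}$$
All coordinates of $g(w)$ beyond the second are bounded by $|w|^3/\sqrt N$. By (3), $|b|\lesssim\sqrt n\,\tau^{1-q}\asymp\beta_n$. The choice of $c_0$ now gives $\|\zeta\|_\infty\le n^{-c_0}$ and $|b|\le n^{-c_0}$ for large $n$.

*The ideal weights give the nominal coverage.* Taylor's theorem and Lemma 3.2 yield
$$f_{I_l}(b)=\sum_{j=0}^{J_0}\frac{b^j}{j!}Q_{I_l,j}(\zeta)+O(n^{-A}).$$
The sum is the inner product of the $l$-th column of $\Gamma(\zeta,b)$ with $(0,1,b,\dots,b^{m-1}/(m-1)!)$. The remainder in (5) is $O(n^{-A})$, since $\Delta=O(n^{-c_0})$. Therefore
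$$\sum_l\pi_l(\zeta,b)f_{I_l}(b)=1-\alpha+O(n^{-A}).\tag{11}$$

*The moment estimates are almost unbiased.* For independent centered summands bounded by $B$, with total variance at most $V$, Bennett's inequality [3] bounds the probability that the sum exceeds $t$ in absolute value by $2\{eV/(tB)\}^{t/B}$.

Apply it with $t=\rho/2$ to the block means of $w$, $w^2-1$ and $|w|^3/\sqrt N$. Their expectations tend to zero, and their variances are at most $n^{-c_0}$ by (10). The centered summands are bounded by $2\tau^2/n_0$. For small $c_\tau$, we may therefore take $B=tc_0/(A+1)$. The probability that any coordinate of $\widehat\zeta_r$ is clipped is then $O(n^{-A-1})$. As $\|g(w)\|_\infty\le N$,
$$\|\mathbb E\widehat\zeta_r-\zeta\|_\infty\lesssim n^{-A}.$$
Independence of the blocks and multilinearity give
$$\mathbb E\widehat\pi^{(j)}=\pi^{(j)}(\zeta)+O(n^{-A}).\tag{12}$$

*The powers of the bias are almost unbiased.* By independence, $\sum_s\operatorname{sgn}(s)\mathbb EF_s(\mathcal B)=b^j$. Fix $s$, write $F=F_s(\mathcal B)$, and let $D_i$ be the sum of the monomials of $F$ that contain record $i$. All monomials are nonnegative, so $F-F_s(\mathcal S)\le\sum_{i\notin\mathcal S}D_i$. Hence (7) gives
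$$0\le F-\widetilde F_s\le(F-\rho)_++\sum_i(D_i-\rho\bar\epsilon)_+\le\rho^{1-q}F^q+(\rho\bar\epsilon)^{1-q}\sum_iD_i^q.$$
Within one block, $\sum_i\mathbb E|\xi_i|\lesssim\beta_n$ and $\sum_i\mathbb E|\xi_i|^q\lesssim\nu_n$. Rosenthal's inequality for nonnegative summands [27] gives
$$\mathbb E\Big(\sum_i|\xi_i|\Big)^q\lesssim\sum_i\mathbb E|\xi_i|^q+\Big(\sum_i\mathbb E|\xi_i|\Big)^q\lesssim\Lambda:=\nu_n+\beta_n^q.$$
Using independence of the blocks again, $\mathbb EF^q\lesssim\Lambda^j$ and $\sum_i\mathbb ED_i^q\lesssim\nu_n\Lambda^{j-1}$. Since $\Lambda\le2\beta_n\le1$, for $j\ge m$ we obtain
$$|\mathbb E\widehat b_j-b^j|\lesssim\Lambda^j+\beta_n\Lambda^{j-1}\lesssim\beta_n\Lambda^{m-1}.\tag{13}$$

*Conclusion.* The estimates $\widehat b_j$ and $\widehat\pi^{(j)}$ use different blocks, and $n^{-A}=\nu_n^m\le\beta_n\Lambda^{m-1}$. Thus (6), (12) and (13) give $\mathbb E\widehat\pi=\pi(\zeta,b)+O(\beta_n\Lambda^{m-1})$. Given the pilot, the drawn index is independent of $S$. The conditional coverage is therefore $\sum_l\mathbb E\widehat\pi_l\,f_{I_l}(b)$. The coverage bound follows from (11) and Lemma A.1.

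The two-sided length bound follows from $\widehat\pi_l\le(1+h)p_l$ and $\mathbb E\widehat s=\sigma+o(1)$. For half-lines, Lemma 3.2 with $j=0$ shows that $S+b$ converges in law to $Z$, uniformly on the good pilot event. Its second moment is bounded, so $\mathbb E(S+b+a_l)_+\to\mathbb E(Z+a_l)_+$ uniformly. The bad pilot event contributes $o(1)$ by the Cauchy–Schwarz inequality, because $\mathbb E(U-\mu)^2$ grows at most polynomially. □

### A.4. Proofs of Theorems 2.1 and 3.1

The upper bounds follow from Proposition 3.1 and Theorem 3.3. Use the menus of Proposition 2.1(iii), or the two half-lines of Section 3.3, and take $h$ and $\delta$ small.

For the lower bounds, let $\mathcal C$ be any $\epsilon$-GDP procedure and write $e_n=\operatorname{err}(\mathcal C)$. Draw $\theta$ uniformly from $[-1,1]$, and let
$$x_i=\theta+t/\sqrt n+Z_i+\sqrt n\,V_i.$$
The $Z_i$ are standard normal. Each $V_i$ equals $M_1$ with probability $\lambda_1/n$, equals $M_2$ with probability $\lambda_2/n$, and is zero otherwise. All these variables are independent. Define
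$$G(t,\lambda_1,\lambda_2)=\mathbb P(\theta\in\mathcal C),\qquad \bar Z=n^{-1/2}\sum_iZ_i.$$

Gaussian differentiation gives $\partial_t^jG=\mathbb E\{H_j(\bar Z)\mathbb 1(\theta\in\mathcal C)\}$. Differentiating in $\lambda_a$ replaces an expectation by the average over $i$ of its difference between $V_i=M_a$ and $V_i=0$. This compares neighboring datasets. An $r$-fold difference is a signed sum of $2^{r-1}$ such differences, so
$$|\partial_t^jG|\le\sqrt{j!},\qquad |\partial_t^j\partial_{\lambda_1}^{r_1}\partial_{\lambda_2}^{r_2}G|\le2^{r_1+r_2-1}\sqrt{j!}\;\bar\epsilon\quad(r_1+r_2\ge1).\tag{14}$$

Now set
$$f(s,s')=G(-s-s',\ s/M_1,\ s'/M_2).$$
For these parameters, the law of $x_i$ given $\theta$ has mean $\theta$ and variance at least one. Moreover,
$$\mathbb E|\sqrt nV_i|^q=(sM_1^{q-1}+s'M_2^{q-1})/\nu_n.$$
Recall that $K>\mathbb E|Z|^q$ and $R\ge2$. By Minkowski's inequality, this law belongs to $\mathcal P$ when the last display is at most a small constant $2c_2$. With $s_a=c_2\nu_nM_a^{1-q}$, we conclude that
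$$|f(s,s')-(1-\alpha)|\le e_n\quad\text{on }[0,s_1]\times[0,s_2].\tag{15}$$
We will always take $M_a\ge\bar\epsilon$. Then $s_a\lesssim\beta_n\to0$ and $\lambda_a\le1/\bar\epsilon=o(n)$, so the probabilities are admissible. By (14), $\partial_t^jG$ differs from its value at the origin by $o(1)$ at all parameters arising in (15).

**Lemma A.2.** *Fix $j\ge1$ and $\delta>0$, and suppose that $|\partial_t^jG(0,0,0)|\ge\delta$. Then $e_n\gtrsim\beta_n\nu_n^{j-1}$. If $j=2$, then $e_n\gtrsim\beta_n(\nu_n+\beta_n^q)$.*

*Proof.* The hypothesis does not involve $M_1$ or $M_2$. Take $M_1=M\bar\epsilon^{1/j}$ for a large constant $M$, and keep $s'=0$. For $1\le r\le j$ we have $\bar\epsilon M_1^{-r}\le1/M$. The chain rule and (14) give
$$\partial_s^jf(s,0)=(-1)^j\partial_t^jG(0,0,0)+O(1/M)+o(1),\qquad 0\le s\le s_1,$$
with the implied constant independent of $M$. For large $M$, this derivative has constant sign and magnitude at least $\delta/2$. The $j$-th finite difference with step $s_1/j$, together with (15), gives
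$$2^je_n\ge(\delta/2)(s_1/j)^j\asymp\beta_n\nu_n^{j-1}.$$

For $j=2$, use two scales:
$$M_1=M\bar\epsilon,\qquad M_2=M\min(1,\bar\epsilon/s_1).$$
Then $s_1\asymp\beta_n$ and $s_2\asymp\nu_n+\beta_n^q$. We have
$$\partial_{s'}f=-\partial_tG+M_2^{-1}\partial_{\lambda_2}G.$$
Fix $s'\in[0,s_2]$, and let $s$ run from $0$ to $s_1$. By (14), the first term changes by
$$s_1\{\partial_t^2G(0,0,0)+O(1/M)+o(1)\}.$$
The change in $\partial_{\lambda_2}G$ is at most $2\bar\epsilon$. It is also at most $s_1(\bar\epsilon+2\bar\epsilon/M_1)\le3s_1$. The second term therefore changes by at most $3\min(\bar\epsilon,s_1)/M_2=3s_1/M$. Integrating over $s'$, for large $M$ we obtain
$$4e_n\ge|f(s_1,s_2)-f(s_1,0)-f(0,s_2)+f(0,0)|\ge\delta s_1s_2/2.$$
This is the second claim. □

It remains to show that a short interval forces a nonzero derivative. At $t=\lambda_1=\lambda_2=0$, the data given $\theta$ are $\mathcal N(\theta,1)$. Put $I=\sqrt n(\bar x-\mathcal C)$, so that $\theta\in\mathcal C$ exactly when $\bar Z\in I$.

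The residuals $x_i-\bar x$ are independent of $(\theta,\bar Z)$. Hence the law of $I$ given $(\bar x,\bar Z)$ depends only on $\bar x$. Given $\bar Z=a$, the mean $\bar x$ is uniform on $[-1,1]+a/\sqrt n$, which is within total variation $(|a|+1)/\sqrt n$ of its marginal law. Consequently, for each $j\ge0$,
$$\partial_t^jG(0,0,0)=\mathbb E\{H_j(\bar Z)\mathbb 1(\bar Z\in I)\}=\mathbb E\gamma_I^{(j)}(0)+O(n^{-1/2}).\tag{16}$$

*Two-sided intervals.* Suppose that $\operatorname{len}(\mathcal C)\le L<\ell_{m+1}$. Then $\mathbb E|I|\le L$, so Proposition 2.1(ii) bounds $\|\mathbb Ev_{m+1}(I)-v_*\|_\infty$ away from zero. By (16), for some constant $\delta>0$, either $e_n\ge\delta$ or $|\partial_t^jG(0,0,0)|\ge\delta$ for some $1\le j\le m$. Lemma A.2 gives the lower bounds in (ii) and (iii).

*One-sided bounds.* Here $I=[-B,\infty)$ with $B=\sqrt n(U-\bar x)$, and $\mathbb EB_+\le L+1$. We may assume that $e_n\le(1-\alpha)/4$. By (16), for every $a>0$,
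$$(1-\alpha)/2\le\mathbb E\Phi(B)\le\Phi(-a)+\mathbb P(|B|\le a)+(L+1)/a.$$
For a large constant $a$, this gives $\mathbb P(|B|\le a)\ge(1-\alpha)/4$. Thus $\mathbb E\gamma_I'(0)=\mathbb E\varphi(B)$ is bounded away from zero. Equation (16) and Lemma A.2 with $j=1$ prove (i). □

*Verification of Remark 1.* Use the same family with $M_1=M$, $s=s_1\asymp\nu_n$ and $s'=0$, so that $\lambda_1=s_1/M$. Given no outlier, Student's interval has coverage $1-\alpha+O(s_1^2)$, by its exactness at $t=0$ and symmetry. Given exactly one, the $t$-statistic converges in law to $(Z+M)/\sqrt{1+M^2}$. If $z_{\alpha/2}>1$ and $M$ is large, the conditional coverage is then eventually at least $1-\alpha/2$. One outlier occurs with probability $\lambda_1+O(\lambda_1^2)$, and more with probability $O(\lambda_1^2)$. The error is thus at least $\alpha\lambda_1/2-O(\nu_n^2)\gtrsim\nu_n$.

### A.5. Proof of Theorem 3.4

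Take a menu from Proposition 2.1(iii), a small $h$, and the pilot of Lemma A.1. Put $\tau=\bar\epsilon\sqrt{N/\log n}$ and $\boldsymbol w_i=\psi_\tau(\boldsymbol x_i-\widehat c)$.

Release the main-block mean of $\boldsymbol w_i$, with noise of standard deviation $h/(R\sqrt N)$ in each coordinate. For each of $J$ calibration blocks, release the means of the tensors
$$N^{-(r-2)_+/2}(R\boldsymbol w_i)^{\otimes r},\qquad r=1,\dots,D.$$
Their joint Euclidean norm is at most $2R^2\tau^2$ for large $n$. We therefore add noise of standard deviation $4R^2\tau^2/(n_0\bar\epsilon)\lesssim1/\log n$ to each entry. These are $\epsilon$-GDP Gaussian mechanisms on disjoint blocks, so the whole release, including the pilot, is $\epsilon$-GDP.

Given $\boldsymbol u$, put $y=\langle\boldsymbol u,\boldsymbol x-\widehat c\rangle/\widehat s_{\boldsymbol u}$ and $w=\langle\boldsymbol u,\boldsymbol w\rangle/\widehat s_{\boldsymbol u}$. Since $\widehat s_{\boldsymbol u}\ge1/R$, adding further Gaussian noise to the projected main mean reproduces Step 2 and (3).

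Contract the $r$-th released tensor with $\{\boldsymbol u/(R\widehat s_{\boldsymbol u})\}^{\otimes r}$, and subtract one when $r=2$. This gives the block mean of $g(w)$ plus centered Gaussian noise of standard deviation $O(1/\log n)$ per coordinate. Clip these vectors to $[-\rho,\rho]^D$, form $\widehat\pi^{(0)}$ as in Step 4, and draw the index from $\widehat\pi^{(0)}$.

Apply Lemma A.1 to $\boldsymbol u$ and to the $d$ coordinate vectors. Outside an event of superpolynomially small probability, $\|\widehat c\|_2\lesssim\sqrt d$ and $\mathbb E|y|^q\lesssim1$. Hölder's inequality then gives
$$\mathbb E|w^j-y^j|\lesssim(\sqrt d/\tau)^{q-j}\quad(j=1,2),\qquad |b|\lesssim\beta_n(d\log n)^{(q-1)/2}.$$
Also $|w|\le\min(|y|,R\tau)$ and $R\tau=o(\sqrt N)$. Hence (10) holds and $\|\zeta\|_\infty\le n^{-c_0}$.

The added noise exceeds $\rho/4$ in some coordinate with probability $O(e^{-c\log^2n})$. Bennett's inequality with $t=\rho/4$ makes the sampling deviations superpolynomially unlikely as well, because $\tau^2/n_0\to0$. The Cauchy–Schwarz inequality then gives (12) for $j=0$.

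Finally, (5) at $b=0$ and Lemma 3.2 show that the function $\sum_l\pi_l^{(0)}(\zeta)f_{I_l}-(1-\alpha)$ and its first $m-1$ derivatives are $O(n^{-A})$ at zero. Its $m$-th derivative is bounded. The coverage error is therefore $O(|b|^m+n^{-A})$, as claimed. The length bound follows as in Theorem 3.3. □
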